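# ON THE EXACT PRICE OF ROBUSTNESS FOR KNAPSACK PROBLEMS WITH RECOVERY OR WITH AN UNBOUNDED CONCAVE BUDGET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monaci and Pferschy determined the fraction of the optimal knapsack profit that can always be retained when up to $\Gamma$ weights may grow by a factor $1+\delta$. They proposed the same analysis for recoverable robustness and for variable budgets. We carry it out, keeping their assumption that every item fits on its own at its largest weight. If $K$ items may be removed once the weights are known, we compute the worst-case ratio exactly for all $\delta$, $\Gamma$ and $K$, both when removed items keep their profit and when they lose it. In the first case one removal lifts the guarantee above $1/(1+\delta)$. In the second case $K\le\Gamma-2$ removals do not improve it at all. If instead the budget is a function of the number of packed items, we compute the ratio exactly for every nondecreasing, concave and unbounded function. Finally, instances with arbitrarily small items show that no nondecreasing unbounded budget guarantees more than $1/(1+\delta)$, even with a fixed number of removals.

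**Key words.** knapsack problem, recoverable robustness, variable budgeted uncertainty, worst-case ratio

**AMS subject classifications.** 90C27, 90C17, 90C59

## 1. Introduction

A solution that is protected against errors in the data usually earns less than one that ignores them. Soyster [13] asked for protection against all errors at once. Bertsimas and Sim [2] limited the number of simultaneous errors to a budget $\Gamma$, and called the remaining loss the *price of robustness*.

Monaci and Pferschy [11] computed the worst-case value of this price for the knapsack problem. If every weight can grow by at most $\delta$ times its nominal value, and every item still fits on its own, the fraction of the profit that can be guaranteed is $1/(1+\lceil2\delta\rceil)$ for every $\Gamma\ge2$. Thus half of the profit can be lost for arbitrarily small $\delta$, and a budget of two is as expensive as Soyster's full protection. Their paper ends by proposing the same study for two less conservative notions: recoverable robustness [9], and budgets that depend on the solution [12].

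We determine how far these two notions can improve the guarantee. Under the assumptions just stated, the results are as follows.

* Suppose that $K$ items may be removed after the weights are revealed, and that profit is counted before removal. For $\Gamma\ge K+2$ the worst-case ratio is
$$\min\left\{1,\ \min_{2\le t\le\Gamma-K}\frac{t-1+K}{t-1+\lceil t\delta\rceil}\right\}.$$
Theorem 3.2 covers the remaining values of $\Gamma$ as well.
* If removed items lose their profit, the ratio stays at $1/(1+\lceil2\delta\rceil)$ for all $K\le\Gamma-2$. Theorem 3.4 gives its value for every $K$.
* Suppose that a solution with $s$ items must withstand $\gamma(s)\le s$ deviations, without recovery, where $\gamma$ is nondecreasing, concave and unbounded. Then the ratio depends on $\gamma$ only through $\gamma(2)$. It equals $1/(1+\lceil\gamma(2)\delta\rceil)$, $1/(1+\lceil\delta\rceil)$ or $1/(1+\delta)$, and Theorem 4.5 locates the thresholds between these regimes.

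The underlying *Knapsack Problem* (KP) has a finite item set $N$, profits $p_j>0$, weights $w_j>0$ and capacity 1. Writing $a(X)=\sum_{j\in X}a_j$ for any vector $a$, its optimal value is
$$z=\max\{p(X)\mid X\subseteq N,\ w(X)\le1\}.$$

## 2. The Uncertain Models

The weight of item $j$ may rise from $w_j$ up to $w_j+\overline w_j$. An item at this largest weight is called *inflated*. Decreases of weight never harm feasibility, so we ignore them. We fix $\delta>0$ and, as in [11], consider the instances with
$$0\le\overline w_j\le\delta w_j\quad\text{and}\quad w_j+\overline w_j\le1\qquad\text{for all }j\in N.\tag{2.1}$$

**Recovery.** Let $\Gamma\ge1$ and $K\ge0$ be integers. Following Büsing, Koster and Kutschka [4], we call a set $X$ with $w(X)\le1$ *recoverable* if, for every $S\subseteq X$ with $|S|\le\Gamma$, there is a set $T\subseteq X$ such that
$$|T|\le K\quad\text{and}\quad w(X\setminus T)+\overline w(S\setminus T)\le1.\tag{2.2}$$
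Here $S$ contains the inflated items and $T$ the removed ones. We study two objectives:
$$z^{\rm rec}=\max_X\,p(X),\qquad z^{\rm net}=\max_X\,\min_S\,\max_T\,p(X\setminus T),$$
where $X$ is recoverable, $S$ is as above and $T$ satisfies (2.2). The first objective is that of [4]. The second counts only the items that stay in the knapsack.

**Variable budgets.** Let $\gamma$ be a nonnegative, nondecreasing real function on $\{0,1,2,\dots\}$. Following Poss [12], a *scenario* for $X$ is a vector $\xi\in[0,1]^X$ with $\xi(X)\le\gamma(|X|)$. The set $X$ is *$\gamma$-robust* if
$$W(X):=\max_\xi\sum_{j\in X}(w_j+\xi_j\overline w_j)\le1.$$
We denote by $z^\gamma$ the largest profit of such a set. Replacing $\gamma(s)$ by $\min\{s,\gamma(s)\}$ leaves the scenarios unchanged and preserves concavity and unboundedness. We therefore assume $\gamma(s)\le s$ throughout.

The worst-case prices of robustness of the three models are
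$$R^{\rm rec}_{\delta,\Gamma,K}=\inf\frac{z^{\rm rec}}z,\qquad R^{\rm net}_{\delta,\Gamma,K}=\inf\frac{z^{\rm net}}z,\qquad R^\gamma_\delta=\inf\frac{z^\gamma}z,$$
with infima over all instances satisfying (2.1). For $K=0$ both recovery models reduce to the robust knapsack problem of [2], for which the answer is known.

**THEOREM 2.1** (Monaci and Pferschy [11, Theorems 3.1 and 3.2]). *For $K=0$ the worst-case ratio is $1/(1+\lceil\delta\rceil)$ if $\Gamma=1$, and $1/(1+\lceil2\delta\rceil)$ if $\Gamma\ge2$.*

This is the closest earlier result; the survey [7] places it among other performance measures for robust solutions. Work on recoverable knapsacks has dealt with complexity, formulations and computation, for discrete scenarios in [5] and for budgeted uncertainty in [3, 4]. In particular, the benefit of recovery is measured experimentally in [4]. Beck, Büsing and Ljubić [1] recently gave exact methods for recovery by deletion in general 0-1 problems with uncertain costs. Poss [12] introduced variable budgets to retain the probabilistic guarantees of [2] with less conservatism. We know of no earlier determination of the worst-case price in these models.

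The proof of Theorem 2.1 partitions a nominal optimum into robust sets and keeps the best one. Such an averaging argument yields only reciprocals of integers, and most of our ratios are not of that form. We use the systematic sampling of Madow [10] in §3, and Graham's scheduling rule [8] together with a separate argument on profits in §4. Our instances with identical items extend those of [11].

Throughout, $q=\lceil\delta\rceil$, and $M$ is an optimal solution of (KP), numbered so that
$$M=\{1,\dots,m\},\qquad w_1\ge w_2\ge\dots\ge w_m.$$
We write $U(n,h)$ for the instance with $n$ items, each having $p_j=1$, $w_j=1/h$ and $\overline w_j=\delta/h$. It satisfies (2.1) if $h\ge1+\delta$, and it has $z=n$ if $n\le h$.

Recovery is treated in §3 and variable budgets in §4. Some remaining questions are listed in §5.

## 3. Worst-Case Price of Recoverable Robustness

### 3.1. Profit Before Recovery

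We begin with a sufficient condition for recoverability that involves only the positions of the chosen items within $M$.

**LEMMA 3.1.** *Let $X\subseteq M$ have elements $j_1<j_2<\cdots$. If*
$$j_{K+t}\ge(1+\delta)t\qquad\text{for all integers }t\ge1\text{ with }K+t\le\min\{\Gamma,|X|\},\tag{3.1}$$
*then $X$ is recoverable.*

*Proof.* Let $S\subseteq X$ with $|S|\le\Gamma$. If $|S|\le K$, remove all of $S$. Otherwise let $T$ consist of the first $K$ items of $S$. Define $c_j=1+\delta$ on $S\setminus T$, $c_j=1$ on $X\setminus S$, and $c_j=0$ on the rest of $M$. The weight left in the knapsack is at most $\sum_jc_jw_j$.

We claim that $C_h:=c_1+\dots+c_h\le h$ for every $h\le m$. Let $t$ be the number of items of $S\setminus T$ among $1,\dots,h$. The claim is clear for $t=0$. If $t\ge1$, then $T\subseteq\{1,\dots,h\}$ and $j_{K+t}\le h$. By (3.1), the number of items among $1,\dots,h$ that lie outside $X$ is at least $j_{K+t}-(K+t)\ge t\delta-K$. Hence
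$$C_h=|X\cap\{1,\dots,h\}|-K+t\delta\le h.$$
With $w_{m+1}=0$, summation by parts gives
$$\sum_{j=1}^mc_jw_j=\sum_{h=1}^mC_h(w_h-w_{h+1})\le\sum_{h=1}^mh(w_h-w_{h+1})=w(M)\le1.\qquad\square$$

For integers $t\ge1$ define
$$a_t=\max\{1,t-1\},\qquad r_t=\frac{a_t+K}{a_t+\lceil t\delta\rceil}.$$

**THEOREM 3.2.** *For all $\delta>0$, $\Gamma\ge1$ and $K\ge0$,*
$$R^{\rm rec}_{\delta,\Gamma,K}=\min\bigl(\{1\}\cup\{r_t\mid1\le t\le\Gamma-K\}\bigr).$$

*Proof.* We start with the upper bound. Clearly $z^{\rm rec}\le z$. Fix $t$ with $1\le t\le\Gamma-K$ and take $U(n,n)$ with $n=a_t+\lceil t\delta\rceil\ge1+\delta$. Suppose $|X|\ge a_t+K+1$. Since $a_t+1\ge t$, we can inflate $K+t$ items of $X$. After at most $K$ removals, at least $a_t+1$ items remain and at least $t$ of them are inflated. Their weight is at least $(a_t+1+t\delta)/n>1$. Therefore
$$|X|\le a_t+K\quad\text{for every recoverable set }X\text{ of this instance},\tag{3.2}$$
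and the ratio is at most $r_t$.

For the lower bound, let $r$ be the claimed value. If $\Gamma\le K$, then $M$ is recoverable. If $K=0$, the claim is Theorem 2.1: indeed $r_1\ge r_2$, and $r_t\ge r_2$ for $t\ge2$ because $\lceil t\delta\rceil\le(t-1)\lceil2\delta\rceil$. Two cases remain.

*Case (i): $K\ge1$ and $\Gamma=K+1$.* Split $M$ into the $q+1$ blocks $\{1\},\dots,\{q\}$ and $\{q+1,\dots,m\}$, where blocks beyond item $m$ are empty. Let $X$ be the union of the $\min\{K+1,q+1\}$ most profitable blocks. Then $p(X)\ge rz$.

If $X$ contains at most $K$ of the first $q$ items, then $j_{K+1}\ge q+1$ whenever $j_{K+1}$ exists, and Lemma 3.1 applies. Otherwise $X$ has exactly $K+1$ items. Removing $K$ of them leaves one item, which fits by (2.1).

*Case (ii): $K\ge1$ and $\Gamma\ge K+2$.* Draw $u$ uniformly from $[0,1)$ and set
$$X_u=\{j\in M\mid\lfloor jr+u\rfloor>\lfloor(j-1)r+u\rfloor\}.$$
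As $0<r\le1$, each item belongs to $X_u$ with probability $r$. So $p(X_u)\ge rz$ for some $u$, and it suffices to verify (3.1) for every $u$.

The set $X_u$ contains exactly $\lfloor hr+u\rfloor<hr+1$ of the first $h$ items. Its $i$th element therefore satisfies $j_i>(i-1)/r$. For $2\le t\le\Gamma-K$ this gives
$$j_{K+t}>\frac{K+t-1}{r_t}=t-1+\lceil t\delta\rceil,$$
so $j_{K+t}\ge t+\lceil t\delta\rceil$ by integrality. For $t=1$ we use $r\le r_2$ and $K\ge1$:
$$j_{K+1}>\frac K{K+1}\bigl(1+\lceil2\delta\rceil\bigr)\ge\frac{1+\lceil2\delta\rceil}2\ge q.$$
Hence $j_{K+1}\ge q+1\ge1+\delta$. $\square$

**COROLLARY 3.3.**

(a) *$R^{\rm rec}_{\delta,\Gamma,K}=1$ if and only if $K\ge\Gamma\delta/(1+\delta)$.*

(b) *For fixed $K\ge1$, the ratio exceeds $1/(1+\delta)$ and tends to this value as $\Gamma\to\infty$.*

(c) *For $\Gamma\ge3$, the number $1/R^{\rm rec}_{\delta,\Gamma,1}$ is the largest fraction strictly below $1+\delta$ whose denominator is at most $\Gamma-1$.*

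*Proof.* We have $r_t\ge1$ exactly when $t\delta\le K$, which gives (a). For $K\ge1$ and $t\ge2$,
$$\frac1{r_t}=\frac{\lceil t(1+\delta)\rceil-1}{t-1+K}<1+\delta,$$
and the fraction tends to $1+\delta$ as $t\to\infty$. Together with $r_1\ge r_2$, this gives (b). For $K=1$ the fraction is the largest one below $1+\delta$ with denominator $t$. Integers can be written with denominator 2, so (c) follows. $\square$

Thus the independence of $\Gamma\ge2$ in Theorem 2.1 disappears as soon as one removal is allowed. Table 3.1 gives an example.

| | $\Gamma=2$ | $\Gamma=4$ | $\Gamma=6$ | $\Gamma=8$ | $\Gamma=10$ | $\Gamma\to\infty$ |
|---|---|---|---|---|---|---|
| $K=0$ | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| $K=1$ | 1 | 3/4 | 5/7 | 7/10 | 9/13 | 2/3 |
| $K=2$ | 1 | 1 | 1 | 6/7 | 4/5 | 2/3 |

TABLE 3.1. *Values of $R^{\rm rec}_{\delta,\Gamma,K}$ for $\delta=1/2$.*

### 3.2. Profit After Recovery

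When removed items earn nothing, the guarantee can improve only if $K$ is at least $\Gamma-1$.

**THEOREM 3.4.** *Let $Q=1+\lceil2\delta\rceil$. For all $\delta>0$, $\Gamma\ge1$ and $K\ge0$ we have $R^{\rm net}_{\delta,\Gamma,K}=1/L$, where*
$$L=\begin{cases}Q&\text{if }K\le\Gamma-2,\\ \min\{\Gamma,Q\}&\text{if }K\ge\Gamma-1\text{ and }\Gamma>q,\\ q+1&\text{if }K=\Gamma-1\text{ and }\Gamma\le q,\\ \Gamma+1&\text{if }K\ge\Gamma\text{ and }\Gamma\le q.\end{cases}$$

*Proof.* For the upper bound we give, in each case, an instance with $z=L$ and $z^{\rm net}\le1$.

In the first two cases take $U(L,Q)$. Two inflated items do not fit together, since $2+2\delta>Q$. Every recoverable set has at most $\Gamma$ items. In the first case this follows from (3.2) with $t=2$, and in the second from $L\le\Gamma$. So all packed items can be inflated, and at most one of them can stay.

In the last two cases take $U(L,q+1)$. An inflated item fits with no other item, since $2+\delta>q+1$. Every recoverable set has at most $\Gamma+1$ items. In the third case this follows from (3.2) with $t=1$, and in the fourth from $L=\Gamma+1$. So all but at most one of the packed items can be inflated, and again at most one item can stay.

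For the lower bound, Theorem 2.1 gives $z^{\rm net}\ge z/Q$ without any removal. Moreover, $z^{\rm net}\ge\max_jp_j$ by (2.1). Suppose some $X\subseteq M$ can always be recovered in such a way that at most $d$ items of $M$ end up outside the knapsack. Then
$$z\le z^{\rm net}+d\max_jp_j\le(d+1)z^{\rm net}.\tag{3.3}$$

If $K\ge\Gamma$, take $X=M$ and remove the inflated items. This gives (3.3) with $d=\Gamma$, which settles the fourth case.

If $K\ge\Gamma-1$, let $d=\max\{q,\Gamma-1\}$ and $X=\{j\in M\mid j>d-\Gamma+1\}$. When fewer than $\Gamma$ items are inflated, remove them all. When exactly $\Gamma$ are inflated, remove all of them except the last one, say $j$. In this event exactly $d$ items of $M$ are missing, each at least as heavy as $j$. The remaining weight is at most $w(M)-dw_j+\delta w_j\le1$. Thus (3.3) holds for this $d$, which settles the second and third cases. $\square$

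## 4. Worst-Case Price of Variable Budgets

### 4.1. Unbounded Budgets

A constant budget costs almost nothing if all weights are at most a small $\varepsilon$. Indeed, filling the capacity $1-\Gamma\delta\varepsilon$ with items of $M$ in order of nonincreasing $p_j/w_j$ retains a fraction at least $1-(\Gamma\delta+1)\varepsilon$ of $z$. One might expect similar behavior from a budget that grows very slowly. The next theorem refutes this, even in the presence of recovery.

Let $z^{\gamma,K}$ be the largest value of $p(X)$ over the sets $X$ with $w(X)\le1$ that fit, in each scenario $\xi$ for $X$, after at most $K$ removals. In particular, $z^{\gamma,0}=z^\gamma$.

**THEOREM 4.1.** *Let $\gamma$ be nondecreasing and unbounded, and let $K\ge0$ and $\varepsilon>0$. There is an instance satisfying (2.1), with $p_j=w_j\le\varepsilon$ and $\overline w_j=\delta w_j$ for all $j$, such that*
$$z=1\qquad\text{and}\qquad z^{\gamma,K}\le\frac1{1+\delta}+\varepsilon.$$

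*Proof.* Fix an integer $\ell\ge\max\{1+\delta,K,3/\varepsilon\}$. Put $n_1=1$ and choose positive integers $n_2,\dots,n_\ell$ successively so that
$$\gamma(n_i)\ge\ell(n_1+\dots+n_{i-1}).$$
The instance has $\ell$ classes, and class $i$ consists of $\ell n_i$ items of weight $1/(\ell^2n_i)$. Each class weighs $1/\ell$, so $z=1$. Each item weighs at most $1/\ell^2\le\varepsilon$, and (2.1) holds.

Let $X$ be feasible for $z^{\gamma,K}$. Call class $i$ *dense* if $X$ contains at least $n_i$ of its items. A class that is not dense contributes less than $1/\ell^2$ to $w(X)$, so all such classes together contribute at most $1/\ell$. If no class is dense, we are done.

Otherwise let $i$ be the last dense class, and let $X'$ be the part of $X$ in classes $1,\dots,i-1$. Then $w(X\setminus X')\le2/\ell$. Since $\gamma(|X|)\ge\gamma(n_i)\ge|X'|$, there is a scenario that inflates all of $X'$. The items removed in that scenario have nominal weight at most $K/\ell^2\le1/\ell$. Hence $(1+\delta)(w(X')-1/\ell)\le1$, and
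$$p(X)=w(X)\le\frac1{1+\delta}+\frac3\ell.\qquad\square$$

The loss in these instances is caused by the budget model and not by the underlying risk. If the deviations are independent, have mean zero and are bounded by $\delta w_j$ in absolute value, the weight of any set has variance at most $\delta^2\varepsilon$. By Chebyshev's inequality, as $\varepsilon\to0$, a profit of $1-o(1)$ can be packed with violation probability $o(1)$.

Theorem 4.1 also settles the model in which both relaxations are used together.

**COROLLARY 4.2.** *If $\gamma$ is nondecreasing and unbounded and $K\ge1$, then $\inf z^{\gamma,K}/z=1/(1+\delta)$.*

*Proof.* Theorem 4.1 gives the upper bound. A set that is recoverable for $\Gamma=|N|$ is feasible for $z^{\gamma,K}$, so Corollary 3.3(b) gives the lower bound. $\square$

### 4.2. Concave Budgets

Without recovery, the bound of Theorem 4.1 is not always the true ratio. We prove two guarantees and then show that, for concave unbounded budgets, one of them is always tight.

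**LEMMA 4.3.** *Let $\lambda\ge1$ and suppose $\gamma(s)\le\lambda(s-1)$ for all $s\ge2$. Then $z^\gamma\ge z/(1+\lceil\lambda\delta\rceil)$.*

*Proof.* Start with $1+\lceil\lambda\delta\rceil$ empty groups and, as in [8], put the items $1,\dots,m$ in turn into a currently lightest group. It suffices to show that every final group $X$ is $\gamma$-robust. For $|X|\le1$ this follows from (2.1).

Let $|X|=s\ge2$, and let $X'$ consist of the first $s-1$ items of $X$. When the last item of $X$ was placed, every other group weighed at least $w(X')$. Hence $w(M\setminus X)\ge\lambda\delta\,w(X')$.

For any scenario $\xi$, the entries of $\xi/\lambda$ lie in $[0,1]$ and sum to at most $s-1$. Since $X'$ holds the $s-1$ heaviest items of $X$,
$$\sum_{j\in X}\xi_j\overline w_j\le\lambda\delta\,w(X')\le w(M\setminus X).$$
Thus $W(X)\le w(M)\le1$. $\square$

The choices $\lambda=1$ and $\lambda=2$ give the two guarantees of Theorem 2.1. The next lemma shows that, for sufficiently small budgets, the rounding of $\delta$ can be avoided altogether.

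**LEMMA 4.4.** *Let $q=\lceil\delta\rceil\ge3$ and $\theta=(q-2)/(q-1)$. If $\gamma(s)\le\theta s/2$ for all $s\ge2$, then $z^\gamma\ge z/(1+\delta)$.*

*Proof.* Put $v_j=(1+\delta)w_j$, so that $v(M)\le1+\delta$. Single items are $\gamma$-robust, and so is every set $X$ with $v(X)\le1$. We first derive three further tests for subsets of $M$.

Let $|X|=s\ge2$, let $\xi$ be a scenario for $X$, and put $y_j=\frac\delta{1+\delta}(1-\xi_j)\in[0,1]$. The weight of $X$ in this scenario is at most $v(X)-\sum_{j\in X}y_jv_j$. Since $\delta>q-1$,
$$y(X)\ge\frac{q-1}q\Bigl(1-\frac\theta2\Bigr)s=\frac s2.$$
It follows that
$$W(X)\le v(X)-\frac{|X|}2\min_{j\in X}v_j\qquad\text{for }|X|\ge2.\tag{4.1}$$
For three items $a<b<c$, the same constraints on $y$ give $\sum_jy_jv_j\ge v_c+v_b/2$. Hence
$$W(\{a,b,c\})\le v_a+v_b/2.\tag{4.2}$$

The third test concerns pairs $a<b$:
$$\{a,b\}\text{ is }\gamma\text{-robust if }a\ge q-1\text{ or }b\ge q+1.\tag{4.3}$$
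To see this, let $\sigma=1-w_a-w_b\ge w(M\setminus\{a,b\})$. As $\gamma(2)\le\theta$, it is enough to show $\max\{\overline w_a,\overline w_b\}\le\sigma/\theta$.

* If $a\ge q-1$, then $\sigma\ge(q-2)w_a$. By (2.1), both deviations are at most $1-w_b=\sigma+w_a\le\sigma/\theta$.
* If $b\ge q+1$, then $\sigma\ge(q-1)w_b$. By (2.1), $\overline w_a\le\sigma+w_b$ and $\overline w_b\le qw_b$. Both bounds are at most $\sigma q/(q-1)\le\sigma/\theta$.

Now scale the profits so that $p(M)=1+\delta$, and assume for a contradiction that every $\gamma$-robust set has profit below 1. In particular, $p_j<1$ for all $j$. Let
$$A=\{j\in M\mid p_j\ge v_j\},\qquad B=M\setminus A.$$

*Step 1: the set $A$ is small.* Suppose $v(A)\ge1$, and let $X$ be the shortest initial segment of $A$ with $v(X)\ge1$. Either $X$ is a single item, or (4.1) gives $W(X)\le v(X)-\min_{j\in X}v_j<1$. So $X$ is $\gamma$-robust with $p(X)\ge v(X)\ge1$, contrary to the assumption. Hence $v(A)<1$. Then $A$ is $\gamma$-robust, so $p(A)<1$. This gives $p(B)>\delta>q-1$, and therefore $|B|\ge q$.

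*Step 2: reduction to profit about 2.* Scan $B$ in increasing order of index, and delete the current item from $M$ whenever the remaining items still have profit at least 2. Let $M'$ be the final set and write $p(M')=2+\pi$. Items keep their original indices. Every item of $B$ that was not deleted satisfies
$$\pi<p_j<v_j.\tag{4.4}$$

Because $p(M)>q$ and all profits are below 1, the first $q-2\ge1$ items of $B$ are deleted. So all items of $B\cap M'$ have index at least $q-1$. Let $f$ be the first item of $B$. We have $v(M)\le p(M)$, and $v_j>p_j$ for every deleted item. Consequently
$$v(M')\le2+\pi-(v_f-p_f).\tag{4.5}$$

*Step 3: splitting $M'$.* Choose $Y$ maximal under inclusion subject to $A\subseteq Y\subseteq M'$ and $v(Y)\le1$. Put $Z=M'\setminus Y\subseteq B$. The set $Y$ is $\gamma$-robust, so $p(Y)<1$ and $p(Z)>1$. Thus $Z$ is not $\gamma$-robust, and (4.3) forces $|Z|\ge3$.

Let $c$ be the last item of $Z$. Maximality gives $v(Y)>1-v_c$, and with (4.5) we obtain
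$$v(Z)<1+\pi+v_c-(v_f-p_f).\tag{4.6}$$
By (4.4), the right-hand side is below $1+2v_c$. If $|Z|\ge4$, then (4.1) would make $Z$ $\gamma$-robust. Therefore $Z=\{a,b,c\}$ with $q-1\le a<b<c$.

*Step 4: three remaining items.* As $Z$ is not $\gamma$-robust, (4.2) gives $2v_a+v_b>2$. Using (4.6) and $v_f\ge v_a$,
$$\pi+p_f>v_f+v_a+v_b-1\ge2v_a+v_b-1>1.$$
Hence $p(M'\cup\{f\})>3$. However, $M'\cup\{f\}$ is the union of $Y$, $\{a,b\}$ and $\{f,c\}$. Both pairs are $\gamma$-robust by (4.3), since $a\ge q-1$ and $c\ge q+1$. So each of the three sets has profit below 1, a contradiction. $\square$

We can now state the main result of this section.

**THEOREM 4.5.** *Let $\gamma$ be nondecreasing, concave and unbounded, with $0\le\gamma(s)\le s$, and put $\kappa=\gamma(2)$. For all $\delta>0$,*
$$R^\gamma_\delta=\begin{cases}\dfrac1{1+\lceil\kappa\delta\rceil}&\text{if }\kappa\ge1,\\[2ex]\dfrac1{1+\lceil\delta\rceil}&\text{if }\kappa<1\text{ and }(1-\kappa)(\lceil\delta\rceil-1)<1,\\[2ex]\dfrac1{1+\delta}&\text{if }(1-\kappa)(\lceil\delta\rceil-1)\ge1.\end{cases}$$
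*The first case holds for bounded $\gamma$ as well.*

*Proof.* Concavity and $\gamma(0)=0$ imply
$$\gamma(s)\le\kappa s/2\le\kappa(s-1)\qquad\text{for }s\ge2.\tag{4.7}$$

*Case (i): $\kappa\ge1$.* Take $U(n,n)$ with $n=1+\lceil\kappa\delta\rceil\ge1+\delta$. Every set of two or more items has $W(X)\ge(2+\kappa\delta)/n>1$. So $z^\gamma=1$ and $z=n$. The matching lower bound is Lemma 4.3 with $\lambda=\kappa$. Neither argument uses unboundedness.

*Case (ii): $\kappa<1$ and $(1-\kappa)(q-1)<1$.* The second condition says that the inequality
$$2\omega+\kappa(1-\omega)>1\tag{4.8}$$
holds at $\omega=1/q$. Since $q<1+\delta$, we can fix $\omega$ satisfying (4.8) with $1/(1+\delta)\le\omega<1/q$.

Take $q$ large items with profit 1, weight $\omega$ and deviation $1-\omega\le\delta\omega$. Add $n$ small items with profit $1/n$, weight $(1-q\omega)/n$ and deviation $\delta$ times their weight. For large $n$ this instance satisfies (2.1), and $z=q+1$.

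By (4.8), a $\gamma$-robust set contains at most one large item. Fix $s_0$ with $\gamma(s_0)\ge1$. An inflated large item fills the knapsack, so a $\gamma$-robust set with a large item has fewer than $s_0$ small ones. A set without large items has profit at most 1. Thus $z^\gamma\le1+s_0/n$, and letting $n\to\infty$ gives the upper bound. The lower bound is Lemma 4.3 with $\lambda=1$.

*Case (iii): $(1-\kappa)(q-1)\ge1$.* The upper bound is Theorem 4.1 with $K=0$. Since $\gamma$ is unbounded, (4.7) gives $\kappa>0$. The case condition then implies $q\ge3$ and $\kappa\le(q-2)/(q-1)$. By (4.7), Lemma 4.4 applies and gives the lower bound. $\square$

For example, the probability bound of [2] leads to the budget $\gamma(s)=\min\{s,\sqrt{2s\ln(1/\eta)}\}$ for a violation probability $\eta$; see [12]. If $\eta\le1/e$, then $\kappa=2$, and the worst-case ratio is $1/(1+\lceil2\delta\rceil)$, exactly as under full protection.

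## 5. Conclusions

We have determined how much recovery by removal, and unbounded concave budgets, can improve the guarantees of Monaci and Pferschy. The answer depends strongly on the model. If removed items keep their profit, one removal guarantees more than $1/(1+\delta)$, so the loss tends to zero with the uncertainty. If they lose it, the ratio never exceeds $1/2$, and $\Gamma-2$ removals are worth nothing in the worst case. A nondecreasing unbounded budget never guarantees more than $1/(1+\delta)$, however small the items are.

All our guarantees use only subsets of a nominal optimum. They therefore remain valid under any additional deterministic constraints that are preserved by deleting items.

For variable budgets without recovery, we have not determined the ratio for general nonconcave functions, nor for bounded functions with $\gamma(2)<1$. Recovery that may also insert items, as in [5], remains open as well.
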